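\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\usepackage[round]{natbib}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crly}{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Balanced Truncation Error Bounds for Interconnected\\ Nonstationary Systems via Galerkin Orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the balanced truncation error bounds of Abou Jaoude and Farhood. The setting is theirs: discrete-time, linear time-varying subsystems on a finite directed graph, with a one-step delay on each edge, uniformly bounded data, and balanced gramians that satisfy uniformly strict Lyapunov inequalities. Truncation is treated as a Galerkin projection of state trajectories, and the basic estimate comes from writing one real number in three ways. The general bound and the bound for monotone gramian entries both follow, with strict inequality whenever a state variable is removed. Neither proof uses a Schur complement, an inverse gramian, a storage function for the error system, or gramians of a reduced system. Eventually time-periodic systems are also covered.
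\end{abstract}

\section{Introduction}
A model of a network has states for its agents and for the links between them, and so its order grows quickly with the network. Balanced truncation (BT) lowers the order while respecting the graph, and its error can be bounded beforehand by twice the sum of the distinct gramian entries that are discarded. \citet{AF} prove this for linear time-varying (LTV) subsystems on a finite directed graph, in the framework of \citet{FDD}. They also sharpen the bound when the discarded entries are monotone in time.

The bound originates with \citet{Enns} and \citet{Glover} for time-invariant systems; see \citet{AlS} for discrete time. Three lines of proof are relevant here. The first, due to Enns, works in the frequency domain. It factors the error through a Schur complement and derives a Lyapunov identity for each outer factor; see \citet[Chapter~7]{ZDG}. The second builds a dilated block matrix and extracts from it a norm bound for the error system. It is used for uncertain and time-varying systems by \citet{BDG}, \citet{LB}, and \citet{FD}, and it is the route of \citet{AF}. The third is the time-domain argument of \citet{SR}, later adapted to switched systems by \citet{PWL}. It applies to the present setting once the subsystems are stacked, and it is the simplest earlier proof known to us. It has three steps:
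\begin{enumerate}
\item[(i)] the controllability inequality is converted into a dissipation inequality for the inverse gramian;
\item[(ii)] a storage function is formed from the difference and the sum of the full and reduced states, and its increment is expanded in blocks so that the cross terms cancel;
\item[(iii)] the reduced system is shown to be balanced, so that the estimate can be iterated.
\end{enumerate}

The proof in the current work needs none of these steps. We first weaken the two Lyapunov inequalities to lower bounds on one bilinear form on the space of state trajectories. Every truncation is a Galerkin approximation for this same form, and so any two nested truncations can be compared using only the inequalities of the original system. The comparison is made by orthogonality, with nothing to expand or cancel. Its one auxiliary object is the solution of an adjoint equation, and the lemma that gives stability also provides this solution.

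Several ingredients are borrowed. Testing a Galerkin error against an adjoint solution is the Aubin--Nitsche device of finite element analysis \citep{Ciarlet}. Our estimate can be read as a one-vector counterpart of the factorization of Enns, as explained after Theorem~\ref{thm:step}. Monotone entries are handled by scalar time weights, an idea found in \citet{LB}, \citet{SR}, and \citet{FD}. The bounds themselves are known, and the contribution is their proof.

Section~\ref{sec:prelim} describes the systems and derives the weakened inequalities. Section~\ref{sec:bt} identifies BT with a Galerkin projection, and Section~\ref{sec:bounds} proves the error bounds. Eventually time-periodic systems are the subject of Section~\ref{sec:etp}. An example and closing remarks follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
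Time $t$ ranges over $\mathbb{N}_0=\{0,1,\ldots\}$. We write $\ell_2$ for any space of square summable sequences of real vectors, whose dimensions may depend on $t$. The inner product is $\ip{\cdot}{\cdot}$, the norm and the induced norm are both $\|\cdot\|$, and a star marks the adjoint. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite. A finite directed graph with vertex set $V$ and edge set $E$ is fixed throughout.

\subsection{State-Space Representation}
The system $G$ has a temporal state $x^{(k)}$ at each vertex $k$ and a spatial state $x^{(ij)}$ on each edge $(i,j)$. Let $x_\In^{(k)}$ and $x_\Out^{(k)}$ collect the states of the edges that enter and leave $k$. All states vanish at $t=0$, and
\[
\begin{bmatrix}x^{(k)}(t+1)\\ x_\Out^{(k)}(t+1)\end{bmatrix}
=A^{(k)}(t)\begin{bmatrix}x^{(k)}(t)\\ x_\In^{(k)}(t)\end{bmatrix}+B^{(k)}(t)u^{(k)}(t),\qquad
y^{(k)}(t)=C^{(k)}(t)\begin{bmatrix}x^{(k)}(t)\\ x_\In^{(k)}(t)\end{bmatrix}+D^{(k)}(t)u^{(k)}(t).
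\]
The matrices are uniformly bounded, and all dimensions may vary. Stacking all states, inputs, and outputs gives
\begin{equation}\label{eq:sys}
x(0)=0,\qquad x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t)+D(t)u(t).
\end{equation}
Let $\cH$ be the $\ell_2$ space of state sequences, with no condition imposed at $t=0$. Define bounded operators $A$ and $B$ by
\[
(A\xi)(0)=0,\quad (A\xi)(t+1)=A(t)\xi(t),\qquad (Bu)(0)=0,\quad (Bu)(t+1)=B(t)u(t).
\]
Every other matrix sequence acts pointwise in time, as in $(C\xi)(t)=C(t)\xi(t)$. Then \eqref{eq:sys} reads $x=Ax+Bu$, $y=Cx+Du$.

\subsection{Analysis Results}
Call a sequence of symmetric matrices \emph{admissible} if it is uniformly bounded, uniformly positive definite, and block-diagonal with one block for each vertex and each edge. Admissible sequences $X$ and $Y$ are \emph{generalized gramians} of $G$ if, for some $\beta>0$ and all $t$,
\begin{align}
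A(t)X(t)A(t)^T+B(t)B(t)^T+\beta I&\preceq X(t+1),\label{eq:ctrb}\\
A(t)^TY(t+1)A(t)+C(t)^TC(t)+\beta I&\preceq Y(t).\label{eq:obsv}
\end{align}
We always take $\beta$ small enough that $X,Y\succeq\beta I$.

\citet{AF} write one such pair of inequalities for each vertex, which amounts to the same thing. Indeed, every edge enters exactly one vertex and leaves exactly one. If the edges are grouped by their initial vertex in \eqref{eq:ctrb}, and by their terminal vertex in \eqref{eq:obsv}, both inequalities become block-diagonal, and the blocks are the inequalities of the vertices. Strict and nonstrict signs are interchangeable after decreasing $\beta$.

We work with the bilinear form
\[
a(\xi,\eta)=\ip{\xi-A\xi}{\eta},\qquad \xi,\eta\in\cH.
\]

\begin{lmm}\label{lem:form}
If $X$ and $Y$ are generalized gramians of $G$, then, for all $\xi\in\cH$,
\[
\|C\xi\|^2+\beta\|\xi\|^2\le 2a(\xi,Y\xi)\qquad\mbox{and}\qquad
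\|B^*\xi\|^2+\beta\|\xi\|^2\le 2a(X\xi,\xi).
\]
\end{lmm}
\begin{proof}
Inequality \eqref{eq:obsv} says that $A^*YA+C^*C+\beta I\preceq Y$. Since $Y\succeq0$,
\[
2\ip{A\xi}{Y\xi}\le\ip{A\xi}{YA\xi}+\ip{\xi}{Y\xi}\le 2\ip{\xi}{Y\xi}-\|C\xi\|^2-\beta\|\xi\|^2,
\]
which is the first claim. Likewise, \eqref{eq:ctrb} and $X(0)\succeq\beta I$ say that $AXA^*+BB^*+\beta I\preceq X$. The same line with $(A^*,B^*,X)$ in place of $(A,C,Y)$ gives the second claim.
\end{proof}

\section{Balanced Truncation Model Reduction}\label{sec:bt}
\subsection{Balanced Realization}
\begin{dfn}
The realization of $G$ is balanced if it has generalized gramians $X=Y=\Sigma$ with every $\Sigma(t)$ diagonal.
\end{dfn}

Any pair of generalized gramians leads to a balanced realization in the usual way. In each block and at each time, write $X^{1/2}YX^{1/2}=Q\Sigma^2Q^T$, with $Q$ orthogonal and $\Sigma$ positive diagonal, and set $T=\Sigma^{1/2}Q^TX^{-1/2}$. Then $TXT^T=T^{-T}YT^{-1}=\Sigma$. As $T$ and $T^{-1}$ are uniformly bounded, the realization with state $Tx$ is balanced. Through Section~\ref{sec:bounds}, we assume that $G$ is given in balanced form.

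\subsection{Balanced Truncation}
A \emph{coordinate} is one scalar state variable, temporal or spatial, at one time. A \emph{coordinate subspace} $\cW\subseteq\cH$ consists of the sequences that vanish on a prescribed set of coordinates. It is closed, and every bounded diagonal operator maps it into itself.

Let $P$ be the orthogonal projection onto $\cW$. Deleting the prescribed coordinates, together with their rows and columns in the matrices of the subsystems, produces a system $G_\cW$ on the same graph, in which some states may have dimension zero. If its state is padded with zeros, its equations are
\begin{equation}\label{eq:trunc}
x_\cW=P(Ax_\cW+Bu),\qquad G_\cW u=Cx_\cW+Du.
\end{equation}
The first equation is a forward recursion, and so it has exactly one solution among all sequences.

In particular, $G=G_\cH$. The reduced order system of BT is $G_r=G_{\cH_r}$, where $\cH_r$ is the coordinate subspace of the retained variables. Let $\Omega$ be the diagonal matrix, possibly infinite, of the entries of $\Sigma$ at all discarded coordinates. One normally discards the smallest entries of each block, but any choice is allowed below.

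\begin{lmm}\label{lem:galerkin}
For every coordinate subspace $\cW$, the operator $M=P(I-A)|_\cW$ and its adjoint have bounded inverses on $\cW$. Hence $G_\cW$ is bounded on $\ell_2$ and, for $u\in\ell_2$, its state lies in $\cW$ and satisfies
\begin{equation}\label{eq:galerkin}
a(x_\cW,\eta)=\ip{u}{B^*\eta}\qquad\mbox{for all }\eta\in\cW.
\end{equation}
\end{lmm}
\begin{proof}
If $\xi\in\cW$, then $\Sigma\xi\in\cW$, and Lemma~\ref{lem:form} gives $\beta\|\xi\|^2\le2\ip{M\xi}{\Sigma\xi}$ and $\beta\|\xi\|^2\le2\ip{\Sigma\xi}{M^*\xi}$. Thus $M$ and $M^*$ are both bounded below, and so both are invertible. The sequence $M^{-1}PBu$ solves the recursion in \eqref{eq:trunc} and therefore equals $x_\cW$. Pairing $Mx_\cW=PBu$ with $\eta$ gives \eqref{eq:galerkin}.
\end{proof}

\section{Error Bounds}\label{sec:bounds}
We begin by comparing two nested truncations. The gramians in the statement are those of the full system. The choice $X=Y=\Sigma$ suffices for Theorem~\ref{thm:main}, and unequal gramians will give Theorem~\ref{thm:monotone}.

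\begin{thm}\label{thm:step}
Let $G$ be balanced, let $\cW\subseteq\cU$ be coordinate subspaces, and let $\sigma>0$. Suppose that $G$ has diagonal generalized gramians $X$ and $Y$ such that $XY$ has the entry $\sigma^2$ at every coordinate retained in $\cU$ but not in $\cW$. Then $\|G_\cU-G_\cW\|<2\sigma$.
\end{thm}
\begin{proof}
Fix $u\in\ell_2$ and let $e=x_\cU-x_\cW\in\cU$, so that $(G_\cU-G_\cW)u=Ce$. With $P$ and $M$ as in Lemma~\ref{lem:galerkin}, let $f=Ye-(M^*)^{-1}P(I-A^*)Ye\in\cU$. Then
\begin{equation}\label{eq:orth}
a(e,\eta)=0\quad\mbox{and}\quad a(\eta,f)=0\qquad\mbox{for all }\eta\in\cW.
\end{equation}
The first identity is the difference of \eqref{eq:galerkin} for $\cU$ and for $\cW$, and the second holds because $P(I-A^*)f=0$.

By \eqref{eq:orth}, the number $\tau=a(e,f)$ does not change when an element of $\cW$ is added to one of the two arguments. Modulo $\cW$, we have $Ye\equiv f$, $\;Xf\equiv XYe\equiv\sigma^2e$, and $x_\cU\equiv e$. Therefore
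\[
a(e,Ye)=\tau,\qquad a(Xf,f)=\sigma^2\tau,\qquad a(x_\cU,f)=\tau.
\]
Apply Lemma~\ref{lem:form} to the first two expressions, and \eqref{eq:galerkin} for $\cU$ to the third:
\[
\|Ce\|^2+\beta\|e\|^2\le2\tau,\qquad \|B^*f\|^2\le2\sigma^2\tau,\qquad \ip{u}{B^*f}=\tau.
\]
The last two relations give $\tau^2\le2\sigma^2\tau\|u\|^2$, and hence $\tau\le2\sigma^2\|u\|^2$. For any constant $c>\|C\|$, the first relation now yields $(1+\beta/c^2)\|Ce\|^2\le4\sigma^2\|u\|^2$.
\end{proof}

The link with \citet{Enns} is as follows. His proof writes the error as $\tilde C\Psi^{-1}\tilde B$, where $\Psi$ is a Schur complement. If $X=Y=\Sigma$ and $v$ is the discarded part of $e$, then $Ce$, $B^*f$, and $\tau$ correspond to $\tilde Cv$, $\sigma\tilde B^*v$, and $\sigma\ip{\Psi v}{v}$. Orthogonality makes it unnecessary to form these operators or to derive Lyapunov relations for them.

From now on, at least one coordinate is assumed to be discarded, since otherwise $G_r=G$. The next result is Theorem~2 of \citet{AF}. Their Theorem~1 is the case $\Omega=I$.

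\begin{thm}\label{thm:main}
If $G$ is balanced, then $\|G-G_r\|<2\zeta(\Omega)$, where $\zeta(\Omega)$ is the sum of the distinct diagonal entries of $\Omega$.
\end{thm}
\begin{proof}
All diagonal entries of $\Omega$ are at least $\beta$. If they take infinitely many values, then $\zeta(\Omega)=\infty$, whereas $\|G-G_r\|$ is finite by Lemma~\ref{lem:galerkin}. Otherwise, let the values be $\sigma_1,\ldots,\sigma_m$. Removing the discarded coordinates one value at a time gives a chain $\cH=\cW_0\supset\cdots\supset\cW_m=\cH_r$. By Theorem~\ref{thm:step} with $X=Y=\Sigma$,
\[
\|G-G_r\|\le\sum_{l=1}^m\|G_{\cW_{l-1}}-G_{\cW_l}\|<2\sum_{l=1}^m\sigma_l.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:monotone}
Let $G$ be balanced, and partition the discarded coordinates into finitely many nonempty groups $l=1,\ldots,m$. Let $\cF_l$ be the set of times that occur in group $l$. Suppose that the entries of $\Sigma$ in group $l$ at time $t$ share a value $w_l(t)$, and that each $w_l$ is monotone on $\cF_l$. Then
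\[
\|G-G_r\|<2\sum_{l=1}^m\,\sup_{t\in\cF_l}w_l(t).
\]
\end{thm}
\begin{proof}
Remove one group at a time. As before, it suffices to find for each $l$ a pair of gramians to which Theorem~\ref{thm:step} applies with $\sigma=\sup w_l$. Extend $w_l$ monotonically to $\mathbb{N}_0$ by holding each value until the next time in $\cF_l$, and by using the first value at all earlier times. The sequence $\rho(t)=\sigma^2/w_l(t)^2$ is monotone, bounded, and at least $1$.

If $\rho$ is nondecreasing, multiply \eqref{eq:ctrb} for $\Sigma$ by $\rho(t+1)$. Since $\rho(t+1)\ge\rho(t)\ge1$, it follows that $X=\rho\Sigma$ satisfies \eqref{eq:ctrb}, and we take $Y=\Sigma$. If $\rho$ is nonincreasing, multiply \eqref{eq:obsv} for $\Sigma$ by $\rho(t)$. Since $\rho(t)\ge\rho(t+1)\ge1$, it follows that $Y=\rho\Sigma$ satisfies \eqref{eq:obsv}, and we take $X=\Sigma$. In both cases, $XY=\rho\Sigma^2$ equals $\sigma^2$ on group $l$.
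\end{proof}

Theorem~3 of \citet{AF} is the case of one group for each vertex and each edge at which truncation occurs. Namely, suppose that the discarded blocks of $\Sigma$ are $w^{(k)}(t)I$ for $t\in\cF_k$ and $w^{(ij)}(t)I$ for $t\in\cF_{(ij)}$, with monotone coefficients. Then
\[
\|G-G_r\|<2\Bigg(\sum_{k\in V}\sup_{t\in\cF_k}w^{(k)}(t)+\sum_{(i,j)\in E}\,\sup_{t\in\cF_{(ij)}}w^{(ij)}(t)\Bigg),
\]
where an empty set of times contributes zero.

\section{Eventually Time-Periodic Systems}\label{sec:etp}
The error bounds are now proved. For completeness, we also recover Theorem~4 and Corollary~1 of \citet{AF}, which give a class of systems for which $\zeta(\Omega)$ can be made finite. A sequence is $(h,q)$-eventually time-periodic (ETP) if it has period $q$ for $t\ge h$, and a system is $(h,q)$-ETP if its matrices are. The system is \emph{strongly stable} if an admissible $S$ satisfies
\begin{equation}\label{eq:strong}
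A(t)^TS(t+1)A(t)+\beta I\preceq S(t)
\end{equation}
for some $\beta>0$ and all $t$. We use the averaging idea of \citet{DL}, as \citet{AF} do, but a finite sum takes the place of the limit.

\begin{thm}\label{thm:etp}
A strongly stable $(h,q)$-ETP system has $(h,q)$-ETP generalized gramians.
\end{thm}
\begin{proof}
Let $S\preceq cI$, and choose an integer $m$ with $m\beta\ge c+1$. For $t\ge h$, put $\bar S(t)=\sum_{z=0}^{m-1}S(t+zq)$. Summing \eqref{eq:strong} gives $A(t)^T\bar S(t+1)A(t)+m\beta I\preceq\bar S(t)$. Moreover,
\[
\bar S(h)-\bar S(h+q)=S(h)-S(h+mq)\preceq cI.
\]
Let $R$ be the $q$-periodic sequence on $t\ge h$ that agrees with $\bar S$ for $h<t\le h+q$. Then $A(t)^TR(t+1)A(t)+I\preceq R(t)$ for all $t\ge h$. We extend this inequality to $t=h-1,\ldots,0$ by setting $R(t)=(1+\|A(t)^TR(t+1)A(t)\|)I$.

The sequence $R$ is admissible and $(h,q)$-ETP. Since it is bounded, there is $\theta<1$ such that $\|R(t+1)^{1/2}A(t)R(t)^{-1/2}\|^2\le\theta$ for all $t$. Transposition gives $A(t)R(t)^{-1}A(t)^T\preceq\theta R(t+1)^{-1}$. Thus $X=\mu R^{-1}$ and $Y=\mu R$ satisfy \eqref{eq:ctrb} and \eqref{eq:obsv} for large $\mu$.
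\end{proof}

\begin{crly}
A strongly stable $(h,q)$-ETP system has an $(h,q)$-ETP balanced realization with $(h,q)$-ETP gramian $\Sigma$. If the discarded coordinates follow a nonempty $(h,q)$-ETP pattern, then $G_r$ is balanced and $(h,q)$-ETP, and $\|G-G_r\|<2\zeta(\Omega_{\rm eper})$, where $\Omega_{\rm eper}$ is the part of $\Omega$ with $t<h+q$.
\end{crly}
\begin{proof}
Balance the gramians of Theorem~\ref{thm:etp}, repeating the same transformations in each period. Every diagonal entry of $\Omega$ then occurs in $\Omega_{\rm eper}$, and Theorem~\ref{thm:main} gives the bound. The matrices of $G_r$ are ETP by construction. Finally, let $P$ project onto $\cH_r$. Since $P\Sigma P\preceq\Sigma$, we may replace $\Sigma$ by $P\Sigma P$ on the left of \eqref{eq:ctrb} and \eqref{eq:obsv}. The retained rows and columns of the resulting inequalities say that $G_r$ is balanced.
\end{proof}

\section{Illustrative Example}\label{sec:example}
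Although Lemma~\ref{lem:form} weakens the Lyapunov inequalities, the constant $2$ that it produces is the best possible. A network version of the familiar first order example shows this. Take two vertices without temporal states, and a scalar spatial state on each of the edges $(1,2)$ and $(2,1)$. Let $A^{(k)}=\alpha\in(0,1)$, $B^{(k)}=C^{(k)}=b$, and $D^{(k)}=0$, where $b^2=\alpha(1-\alpha^2)$. As $\alpha^2+b^2<1$, the realization is balanced with $\Sigma=I$.

Removing both edges gives $G_r=0$ and $\zeta(\Omega)=1$. When the two vertices receive the same input, each responds with the transfer function $b^2/(z-\alpha)$. Evaluating at $z=1$ and using Theorem~\ref{thm:main}, we obtain
\[
\alpha(1+\alpha)\le\|G-G_r\|<2.
\]
The lower bound tends to $2$ as $\alpha\to1$.

\section{Conclusion}\label{sec:conclusion}
For balanced LTV systems on finite directed graphs, the BT error bounds follow from two lower bounds on a bilinear form and two orthogonality relations. All estimates are made with gramians of the full system. The general and monotone bounds differ only in the choice of these gramians, and the graph plays no part in the proof once the states are stacked.

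\begin{thebibliography}{99}
\bibitem[Abou Jaoude and Farhood(2017)]{AF}
Abou Jaoude, D., Farhood, M., 2017. Balanced truncation model reduction of nonstationary systems interconnected over arbitrary graphs. arXiv:1708.03828.

\bibitem[Al-Saggaf and Franklin(1987)]{AlS}
Al-Saggaf, U.M., Franklin, G.F., 1987. An error bound for a discrete reduced order model of a linear multivariable system. IEEE Transactions on Automatic Control 32, 815--819.

\bibitem[Beck et al.(1996)]{BDG}
Beck, C.L., Doyle, J., Glover, K., 1996. Model reduction of multidimensional and uncertain systems. IEEE Transactions on Automatic Control 41, 1466--1477.

\bibitem[Ciarlet(1978)]{Ciarlet}
Ciarlet, P.G., 1978. The Finite Element Method for Elliptic Problems. North-Holland.

\bibitem[Dullerud and Lall(1999)]{DL}
Dullerud, G.E., Lall, S., 1999. A new approach for analysis and synthesis of time-varying systems. IEEE Transactions on Automatic Control 44, 1486--1497.

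\bibitem[Enns(1984)]{Enns}
Enns, D.F., 1984. Model reduction with balanced realizations: an error bound and a frequency weighted generalization. Proceedings of the 23rd IEEE Conference on Decision and Control, 127--132.

\bibitem[Farhood et al.(2015)]{FDD}
Farhood, M., Di, Z., Dullerud, G.E., 2015. Distributed control of linear time-varying systems interconnected over arbitrary graphs. International Journal of Robust and Nonlinear Control 25, 179--206.

\bibitem[Farhood and Dullerud(2007)]{FD}
Farhood, M., Dullerud, G.E., 2007. Model reduction of nonstationary LPV systems. IEEE Transactions on Automatic Control 52, 181--196.

\bibitem[Glover(1984)]{Glover}
Glover, K., 1984. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. International Journal of Control 39, 1115--1193.

\bibitem[Lall and Beck(2003)]{LB}
Lall, S., Beck, C., 2003. Error-bounds for balanced model-reduction of linear time-varying systems. IEEE Transactions on Automatic Control 48, 946--956.

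\bibitem[Petreczky et al.(2013)]{PWL}
Petreczky, M., Wisniewski, R., Leth, J., 2013. Balanced truncation for linear switched systems. arXiv:1302.0221.

\bibitem[Sandberg and Rantzer(2004)]{SR}
Sandberg, H., Rantzer, A., 2004. Balanced truncation of linear time-varying systems. IEEE Transactions on Automatic Control 49, 217--229.

\bibitem[Zhou et al.(1996)]{ZDG}
Zhou, K., Doyle, J.C., Glover, K., 1996. Robust and Optimal Control. Prentice Hall.
\end{thebibliography}

\end{document}
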